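# Bandit Optimization without Gradients: Minimizing a Convex Loss as Fast as It Can Be Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit optimization, a player minimizes an unknown convex function of the average of its actions. Existing guarantees rely on gradient estimates or on a model of the loss. We show that one number per round, a rough estimate of the current loss, is enough. If this estimate has precision $t^{-\beta}$, with adversarial errors, then every convex Lipschitz loss can be minimized at rate $t^{-\min(\beta,1)}$, at all rounds simultaneously. The exponent is optimal for every $\beta$. Under stochastic noise of constant variance, we obtain error $1/\sqrt T$ and regret $\sqrt T$, although the evaluated point moves by only $O(1/t)$ per round. All rates hold up to factors polynomial in the dimension and logarithmic in time, and none requires smoothness or strong convexity.

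## Introduction

Many sequential decision problems are judged on the overall mix of decisions. A workshop cares about the load of its busiest machine, and a data collector about the quality of the whole sample. Berthet and Perchet [BP17] formalized this as *bandit optimization*: one of $K$ actions is played at each round, in order to minimize an unknown convex function $L$ of the vector $p_t$ of action frequencies. They assume that the player receives confidence intervals for all coordinates of $\nabla L(p_t)$, and they construct such intervals when $L$ is known up to one parameter per action. For smooth losses they obtain a slow rate $1/\sqrt t$, and under further assumptions a fast rate $1/t$, up to logarithms.

We study the case where there is no model of $L$, and the player only learns roughly how well it is doing. The obstacle is that actions cannot be taken back. The trajectory of $p_t$ up to time $T$ has length $O(\log T)$, and each visit to a point at constant distance multiplies the elapsed time by a constant. Derivative-free methods, which compare distant points, therefore cannot be run as they stand. Comparing nearby points instead amplifies the errors.

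Our main result is that this constraint does not change the rate in $t$. If $L(p_t)$ is observed with a nonincreasing error bound $\alpha_t$, then with high probability, at every round,
$$
L(p_t)-\min L\;\le\;\tilde O(K^5)\cdot\frac{K+\max_{s\le t}s\alpha_s}{t}.
$$
For every such sequence $(\alpha_t)$, this is optimal up to the factor $\tilde O(K^5)$. Optimization thus reduces to estimating the loss that the player currently has. As consequences, we obtain $\sqrt t$ regret for bandits whose arms interact through an unknown convex cost, and fast rates for nonsmooth losses.

Section 1 describes the problem and Section 2 the algorithm. The upper bounds are in Sections 3 and 4, and the lower bounds in Section 5. The proofs are in the appendix.

**Notations.** The unit simplex of $\mathbb R^K$ is $\Delta_K$, with vertices $e_i$ and $K\ge2$. The *mass* of a vector is $|x|=\sum_ix_i$. The confidence parameter is $\delta\in(0,1/2]$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $\tilde O$ also hides a universal power of $\log(t/\delta)$ or $\log(T/\delta)$.

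## 1. Bandit optimization with value feedback

### 1.1 Problem description

Let $\mathcal A$ be a compact set of vectors of mass one that spans $\mathbb R^K$, and let $\mathcal X$ be its convex hull. Any compact action set of affine dimension $K-1$ can be put in this form. We write $x\succeq y$ when $x-y$ belongs to the cone $\mathbb R_+\mathcal X$, and $\|\cdot\|$ for the norm whose unit ball is $\mathrm{conv}(\mathcal X\cup-\mathcal X)$.

The setting of [BP17] is $\mathcal A=\{e_1,\dots,e_K\}$. There $\mathcal X=\Delta_K$, the order is coordinatewise, and the norm is the $\ell_1$ norm.

At round $t$ the player chooses $a_t\in\mathcal A$. We set
$$
n_t=a_1+\dots+a_t,\qquad p_t=n_t/t .
$$
The loss $L:\mathcal X\to[0,1]$ is convex and 1-Lipschitz, and otherwise unknown. Its minimum is $L_\star$, and the error at round $t$ is $L(p_t)-L_\star$.

### 1.2 Value feedback

After round $t$, the player receives a number $\hat L_t$. This is a *value feedback* of precision $(\alpha_t)$ if, with probability at least $1-\delta$,
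$$
|\hat L_t-L(p_t)|\le\alpha_t\qquad\text{for all }t\ge1. \tag{1.1}
$$
The sequence $(\alpha_t)$ is known and nonincreasing. The errors may be chosen by an adversary who knows $L$ and the whole past. We set
$$
A_t=\max_{s\le t}s\alpha_s .
$$

### 1.3 Examples

**Bandits with interacting arms.** The total cost of the first $t$ actions is $tL(p_t)$. At each round, the player observes the increment of this total plus a conditionally centered 1-sub-Gaussian noise. For linear $L$ on $\Delta_K$, this is the stochastic multi-armed bandit. For $L(p)=\|Mp\|_\infty$, it is load balancing with an unknown load matrix $M$ with entries in $[0,1]$, where only changes of the makespan are seen. By Azuma's inequality, the average of all observations is a value feedback with $\alpha_t=\sqrt{2\log(4t^2/\delta)/t}$.

**Black-box scores.** Arm $i$ produces independent draws with mean $\nu_i$ in the unit ball of a Hilbert space. The average $\bar X_t$ of all draws receives the score $\varphi(\bar X_t)$, where $\varphi$ is unknown, convex, 1-Lipschitz and $[0,1]$-valued. The player sees the score but not the draws. By the Hilbert space version of Azuma's inequality [Pin94], this is a value feedback for $L(p)=\varphi(\sum_ip_i\nu_i)$, with $\alpha_t=\sqrt{8\log(4t^2/\delta)/t}$.

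**Metered totals.** If the total $tL(p_t)$ is read with an error of at most one unit, then $\alpha_t=1/t$.

### 1.4 Comparison with other problems

Bandits with a known global objective are studied in [AD14, CMZ18, KMS23], where the outcome of each pull is observed. The gradient feedback of [BP17] and ours are not formally comparable. Where both are available for a smooth loss, their algorithm has a much better dependence on $K$.

Nesterov and Shikhman [NS15] and Cutkosky [Cut19] showed that subgradients taken at the running average suffice for the rate $1/\sqrt t$. Inequality (2.1) below is a form of their observation.

Bandit convex optimization uses only values, and admits regret $\sqrt T$ [AFH+11], now with a factor $K^{3/2}$ up to logarithms [BJLR26]. There the player can evaluate any point at any time. Brown, Papadimitriou and Roughgarden [BPR24] allow a state with limited mobility and adversarial losses. Their bandit regret is of order $T^{3/4}$ divided by a controllability parameter, which is of order $1/T$ for a running average.

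The closest dynamics appear in the recommendation problem of Agarwal and Brown [AB22], who also probe near the current frequencies and then return. They note that visiting well-separated points takes exponential time. Their $T^{3/4}$ regret bound is accordingly restricted to models, such as polynomials, that can be reconstructed from one small neighborhood. Convex functions do not have this property. We know of no earlier guarantee at the optimal rate for general convex losses observed only through their values at $p_t$.

Our algorithm borrows centroid cuts (see [BV04]), a target level set above a lower bound as in level methods [LNN95], and finite differences at a random point. The last idea is due to Lee, Sidford and Vempala [LSV18], following [BE16]. We need a version with relative error and certified cuts, which never visits a point of large loss.

## 2. Monotone Cutting-Plane algorithm

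Define the total loss $F(x)=|x|L(x/|x|)$ for $x\succeq0$, with $F(0)=0$. It is convex and homogeneous, hence subadditive. Given a level $w\ge0$, let $\Phi(x)=F(x)-w|x|$. For $x$ interior to the cone, $g\in\partial\Phi(x)$ and $y\in\mathcal X$,
$$
\langle g,y\rangle\le\Phi(x+y)-\Phi(x)\le L(y)-w. \tag{2.1}
$$
A mixture $y$ with $L(y)\le w$ therefore never increases $\Phi$, wherever we stand. If playing a mixture $z$ does increase $\Phi$, a subgradient at the *current* point separates $z$ from all such $y$. We can thus rule out $z$ without bringing $p_t$ near it. Estimating that subgradient requires small backward steps, which we simulate by rescaling.

**Tracking.** The algorithm moves a virtual point $x$ continuously along segments, and maintains a scale $c\ge1$. Initially $c=1$ and $x=Kz_0$, where $z_0$ is the centroid of $\mathcal X$. Let
$$
\mu(x,b)=\min\{m\ge0:\,-mx\preceq b\preceq mx\}.
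$$
While $x$ moves with velocity $b$, the scale stays fixed if $b\in\mathcal X$. Otherwise $\log c$ grows at rate $\mu(x,b)$. In both cases $cx$ is nondecreasing for $\succeq$, and this remains true if we raise $c$ further.

We call $\sigma=c|x|$ the *clock*. Round $t$ is played when $\sigma$ reaches $t+K-1$. At that moment $cx-n_{t-1}\succeq0$ has mass $K$. By Carathéodory's theorem it is a nonnegative combination of at most $K$ actions, and we play one whose coefficient is at least one. This preserves $cx\succeq n_t$.

**Moves.** Given a precision $\eta$ and a threshold $R$, the operation $\mathrm{Move}(b,r)$ takes $x$ to $x+sb$ for some *length* $s\in(0,r]$. It returns an estimate $\hat D$ of $D=\Phi(x+sb)-\Phi(x)$, and may raise an alarm. We require
$$
|\hat D-D|\le2\eta,\qquad D\le2R,\qquad\text{alarm}\Rightarrow D\ge R,\qquad\text{no alarm}\Rightarrow s=r. \tag{M}
$$
The operation $\mathrm{Probe}(b,r)$ is a move followed by a return along the same segment.

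With value feedback, we estimate $\Phi(x)$ by $t\hat L_t/c-w|x|$, where $t$ is the last round played. Then $\hat D$ is the increase of this estimate since the start of the move. The move stops with an alarm as soon as $\hat D\ge R+2\eta$.

**Phases.** The algorithm keeps a lower bound $\underline L$ on $L_\star$, initially $0$. At the start of phase $k=1,2,\dots$, it sets $\tau=|x|$ and $P=\mathcal X$. It uses a precision $\eta\ge1$ that is nondecreasing in $k$. With value feedback, $\eta=3K+A_{\lfloor8\tau\rfloor}$. The other parameters are
$$
\Lambda=k+\lceil\log_2(\tau/\delta)\rceil,\qquad\theta=\frac1{8\Lambda\sqrt K},\qquad\rho=\frac1{2^{13}K^{5/2}\Lambda^4},\qquad N=24K\Lambda,
$$
$$
R=\frac{2^8K^{3/2}\eta}{\rho}=2^{21}K^4\Lambda^4\eta,\qquad B=12N\Lambda R,\qquad w=\underline L+\frac{B+1}\tau .
$$
The phase repeats the following *attempt*.

> Let $z$ be the centroid of $P$. Choose $b_1,\dots,b_{K-1}$ of mass zero such that $\sum_jb_jb_j^\top$ is the covariance of the uniform law on $P$. For $y$ of mass zero, let $[y]$ denote its coordinates in this basis.
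>
> **1. Advance.** Set $v=z$ and run $\mathrm{Move}(v,\tau)$. If there is no alarm, go to Step 4. Otherwise let $\ell$ be the length of the move.
>
> **2. Randomize.** Draw $u$ with $[u]$ uniform on $[-\theta,\theta]^{K-1}$, and run $\mathrm{Probe}(v+u,\rho\ell)$. If $\hat D<\rho R/2$, replace $u$ by $-u$. Set $v\leftarrow v+u$ and run $\mathrm{Move}(v,\ell/2)$. If this move raises an alarm, let $\ell$ be its length and repeat Step 2.
>
> **3. Cut.** For each $j$, run $\mathrm{Probe}(\pm b_j,\rho\ell)$, with lengths $s_j^\pm$ and estimates $\hat D_j^\pm$. Set
> $$\gamma_j^\pm=\pm\frac{\hat D_j^\pm+2\eta}{s_j^\pm},\qquad m_j=\frac{\gamma_j^++\gamma_j^-}2,\qquad\omega_j=\frac{\gamma_j^+-\gamma_j^-}2,$$
> $$P\leftarrow\Big\{y\in P:\ m\cdot[y-v]\le2K\|\omega\|_2-\frac R{4\ell}\Big\}.$$
>
> **4. Check.** (a) If $|x|\ge2\tau$, end the phase. (b) Otherwise, if $\mathrm{vol}(P)<\tau^{-(K-1)}\mathrm{vol}(\mathcal X)$, add $B/\tau$ to $\underline L$ and end the phase. (c) Otherwise, if the phase has made $N$ attempts, give up.

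If the algorithm gives up, stalls, or meets an undefined instruction, the remaining actions are arbitrary. This happens only on the exceptional events of the theorems below.

## 3. Rates with value feedback

**Theorem 1.** *Let $L:\mathcal X\to[0,1]$ be convex and 1-Lipschitz. With a value feedback of precision $(\alpha_t)$, the Monotone Cutting-Plane algorithm satisfies, with probability at least $1-2\delta$,*
$$
L(p_t)-L_\star\;\lesssim\;K^5\log^7(t/\delta)\,\frac{K+A_t}{t}\qquad\text{for all }t\ge1 .
$$

The algorithm needs no horizon, and the bound also covers the rounds in which it explores. For $\alpha_t=t^{-\beta}$, the rate is $t^{-\min(\beta,1)}$. If $L$ is $G$-Lipschitz with values in $[0,G]$, rescaling replaces $K+A_t$ by $GK+A_t$, so the statistical term does not depend on $G$.

The first two examples of Section 1.3 have $A_t=\tilde O(\sqrt t)$. Since the next bound is trivial for $t\le K^2$, it follows at once.

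**Corollary 2 (Slow rate).** *For bandits with interacting arms and for black-box scores, with probability at least $1-2\delta$, we have $L(p_t)-L_\star=\tilde O(K^5/\sqrt t)$ for all $t$.*

With interacting arms, every sequence of $t$ actions costs at least $tL_\star$. The regret against the best *sequence* of actions is therefore $\tilde O(K^5\sqrt t)$, although the cost of a pull depends on the entire past.

**Corollary 3 (Fast rate).** *For metered totals, and in particular for exact values, with probability at least $1-2\delta$, we have $L(p_t)-L_\star=\tilde O(K^6/t)$ for all $t$.*

This rate comes from the precision of the feedback. It needs no curvature, no gap, and no condition on the location of the minimum.

## 4. Rates with noisy evaluations

Suppose now that the player observes only
$$
Y_t=L(p_t)+\xi_t, \tag{4.1}
$$
where $\xi_t$ is centered and 1-sub-Gaussian given the past and $a_t$. This is stochastic bandit convex optimization in which the query is forced to be the running average of the actions. Old observations become stale as $p_t$ moves, so Theorem 1 does not apply directly. A different implementation of the moves gives the following result.

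**Theorem 4.** *For every horizon $T$, there is a policy using (4.1) such that, for every convex 1-Lipschitz $L:\mathcal X\to[0,1]$, with probability at least $1-2\delta$,*
$$
L(p_T)-L_\star=\tilde O\Big(\frac{K^6}{\sqrt T}\Big)\qquad\text{and}\qquad\sum_{t=1}^T\big(L(p_t)-L_\star\big)=\tilde O\big(K^6\sqrt T\big).
$$

The policy pauses to take measurements, and runs a sequential test while it moves. The test limits how far it can enter a region of large loss, so that retreating remains cheap.

## 5. Lower bounds

In this section $\mathcal A=\{e_1,\dots,e_K\}$, and the losses are linear, 1-Lipschitz and $[0,1]$-valued.

### 5.1 Value feedback

**Theorem 5.** *Let $\alpha_t\le1$ be nonincreasing. For every $T$ and every policy, there are a loss and a feedback satisfying (1.1) surely such that*
$$
\mathbb E\,L(p_T)-L_\star\;\gtrsim\;\min\Big\{1,\ \frac{K+A_T}T+\frac{K\alpha_T}{\log(eT)}\Big\}.
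$$

The first term matches Theorem 1. The second shows that averaging forces a polynomial loss in $K$. Indeed, free queries of precision $\alpha$ at the vertices would minimize a linear loss to within $2\alpha$.

### 5.2 Noisy evaluations

**Theorem 6.** *Under (4.1) with independent standard Gaussian noise, for every $T$ and every policy, there is a loss such that $\mathbb E\,L(p_T)-L_\star\gtrsim\min\{1,K/\sqrt T\}$.*

With free queries, a standard bandit algorithm on the vertices has error $\tilde O(\sqrt{K/T})$. Here too, averaging has a price in the dimension but not in the exponent of $T$.

## 6. Discussion

Up to a factor polynomial in the dimension and in $\log t$, a convex function of the action frequencies can be minimized as accurately as its current value can be estimated, down to the floor $1/t$. For a new application, it therefore suffices to prove a deviation bound for one scalar estimate.

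We do not determine the optimal power of $K$, and the gap between our upper and lower bounds is large. The constants are not practical. We also make no claim on running time, since the algorithm uses the exact centroid, covariance and volume of $P$. These can be approximated by sampling [BV04], but we have not analyzed that variant. Adapting to an unknown precision $(\alpha_t)$ is another natural question.

## Appendix A. Proofs

We use two facts about a convex body $Q\subset\mathbb R^d$ whose uniform law is centered with identity covariance.

* **(F1)** $Q$ contains the Euclidean unit ball and lies in the ball of radius $d+1$ [KLS95, Theorem 4.1].
* **(F2)** For a unit vector $\nu$, the set $\{y\in Q:\nu\cdot y\ge1/4\}$ has at least a fraction $1/e-1/4>1/9$ of the volume. Indeed, $\{\nu\cdot y\ge0\}$ has a fraction at least $1/e$ [Grü60], and a log-concave density on $\mathbb R$ with unit variance is at most one [LV07, Lemma 5.5].

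By (F1), every $y\in P$ satisfies $\|[y-z]\|_2\le K$. Moreover, for $y$ of mass zero,
$$
\|[y]\|_2\le1\quad\Longrightarrow\quad z\pm y\in P,\quad-z\preceq y\preceq z,\quad\|y\|\le1. \tag{A.1}
$$

**Lemma 7.** *The function $F$ is 3-Lipschitz. At any moment, if $t$ is the last round played, then $t\le\sigma\le t+K$ and*
$$
|F(n_t)-cF(x)|\le3K,\qquad|L(p_t)-L(x/|x|)|\le2K/\sigma .
$$

*Proof.* For nonzero $y,y'\succeq0$, the masses differ by at most $\|y-y'\|$. Hence
$$
|y|\cdot\Big\|\frac y{|y|}-\frac{y'}{|y'|}\Big\|\le\|y-y'\|+\big||y|-|y'|\big|\le2\|y-y'\|.
$$
Since $0\le L\le1$, this gives $|F(y)-F(y')|\le3\|y-y'\|$. Apply both bounds to $y=cx$ and $y'=n_t$. Their difference lies in the cone, so its norm equals its mass, which is at most $K$. ∎

**Lemma 8.** *As long as the preceding moves satisfy (M), the following hold.*

1. *Step 2 is run at most $\Lambda$ times per attempt, and its directions $v'\in\{v,v+u,v-u\}$ satisfy $\|[v'-z]\|_2\le1/8$.*
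2. *The full segment $\{x+sb:0\le s\le r\}$ of the next move is interior to the cone, with masses in $[\tau,4\tau]$. For a probe, $\mu\le3/\ell$ on this segment.*
3. *The tracking rule adds at most $1/10$ to $\log c$ over the whole run.*

*Proof.* Each pass of Step 2 follows a move of length $\ell$ along $v$, on which $\Phi$ rose by at least $R$. If $v\in\mathcal X$, the slope along $v$ is at most one by (2.1), so $\ell\ge R\ge2$. In pass $i$ we have $\ell\le2^{1-i}\tau$, hence $i\le\log_2\tau\le\Lambda$. The directions of this pass satisfy $\|[v'-z]\|_2\le i\theta\sqrt K\le1/8$. By (A.1) they lie in $P$, and
$$
\tfrac78z\preceq v'\preceq\tfrac98z .
$$
This proves the first claim by induction on $i$.

An attempt starts with mass below $2\tau$ and adds at most $\tau+\tau/2+\dots\le2\tau$. All directions other than $\pm b_j$ belong to $\mathcal X$, so their segments stay interior. On a probe of Step 2, the position is $\succeq\ell v\succeq\frac78\ell z$, which gives $\mu\le9/(7\ell)$. On a probe of Step 3, it is $\succeq(\frac7{16}-\rho)\ell z\succeq\frac13\ell z$. It is thus interior, and $\mu\le3/\ell$ by (A.1). This proves the second claim.

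Only probes change $c$, and each adds at most $6\rho$ to $\log c$. A phase has at most $N(\Lambda+2K)\le48K^2\Lambda^2$ probes. Phase $k$ therefore adds at most $288K^2\Lambda^2\rho\le1/(25k^2)$. These terms sum to less than $1/10$. ∎

**Lemma 9.** *As long as (M) holds, no cut removes a point $y$ with $L(y)\le w$. Given the past at the start of an attempt, there is an event of probability at least $1/2$ on which, if (M) holds and Step 3 is reached, the volume of $P$ is multiplied by at most $8/9$.*

*Proof.* **The slope along $v$.** We first show that at the point $x$ where Step 3 is run,
$$
\langle g,v\rangle\ge\frac R{4\ell}\qquad\text{for all }g\in\partial\Phi(x). \tag{A.2}
$$
Consider the last pass of Step 2. Let $v_0$ be its incoming direction, $u$ the vector drawn, and $g_0$ a subgradient at its starting point. The preceding alarm and convexity give $\langle g_0,v_0\rangle\ge R/\ell$. Note also that $2\eta\le\rho R/4$.

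If the sign of $u$ is kept, the probe rose by at least $\rho R/4$ over a length at most $\rho\ell$. Its chord slope is thus at least $R/(4\ell)$.

If the sign is changed, the probe rose by less than $\rho R$, so it raised no alarm and had full length. Hence $\langle g_0,v_0+u\rangle<R/\ell$, and therefore $\langle g_0,v_0-u\rangle>R/\ell$.

In both cases the final move has length $\ell/2\ge\rho\ell$. Slopes of a convex function are nondecreasing along a line, so (A.2) follows.

**Validity of the cut.** Fix $g\in\partial\Phi(x)$ and let $\gamma_j=\langle g,b_j\rangle$. Let $d_j^\pm=\pm D_j^\pm/s_j^\pm$ be the true chord slopes of the probes. Convexity and (M) give
$$
\gamma_j^-\le d_j^-\le\gamma_j\le d_j^+\le\gamma_j^+,\qquad|\gamma_j^\pm-d_j^\pm|\le4\eta/s_j^\pm. \tag{A.3}
$$
In particular $|\gamma_j-m_j|\le\omega_j$. If $y\in P$ and $L(y)\le w$, then (2.1) and (A.2) give $\gamma\cdot[y-v]\le-R/(4\ell)$. Since $\|[y-v]\|_2\le2K$, the point $y$ is kept.

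**Regular points.** For a pass of Step 2, set
$$
\kappa=\frac1{64K},\qquad a=\frac R{\ell\sqrt K},\qquad\psi(q)=\mathrm{sign}(q)\log\Big(1+\frac{|q|}a\Big).
$$
Write $\partial_j\Phi$ for the right derivative along $b_j$. By Lemma 7 and (A.1), $|\partial_j\Phi|\le3$. Also $\psi(3)\le\log(1+\tau)\le\Lambda$. Call a point $y$ *regular* if, for every $j$,
$$
\psi\big(\partial_j\Phi(y+\rho\ell b_j)\big)-\psi\big(\partial_j\Phi(y-\rho\ell b_j)\big)\le\kappa .
$$
A pass starting from $(x,v)$ has two possible targets, $x+\frac\ell2(v\pm u)$. Given the past, each is uniform on a box of half-width $h=\theta\ell/2$ in the coordinates $[\cdot]$.

Fix one target and all its coordinates but the $j$-th. As a function of that coordinate $S$, measured from the center of the box, $\phi=\psi\circ\partial_j\Phi$ is nondecreasing with $|\phi|\le\Lambda$. Therefore
$$
\mathbb E\big[\phi(S+\rho\ell)-\phi(S-\rho\ell)\big]=\frac1{2h}\Big(\int_{h-\rho\ell}^{h+\rho\ell}\phi-\int_{-h-\rho\ell}^{-h+\rho\ell}\phi\Big)\le\frac{4\rho\Lambda}\theta .
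$$
Apply Markov's inequality, and a union bound over two targets, fewer than $K$ coordinates and at most $\Lambda$ passes. The probability that some target of the attempt is not regular is at most
$$
\frac{8K\Lambda^2\rho}{\theta\kappa}=\frac1{2\Lambda}\le\frac12 .
$$

**The cut at a regular point.** Step 3 is run at a target of the last pass. Suppose that it is regular, and let $\Gamma_j=a+|\gamma_j|$. Then $\psi(d_j^+)-\psi(d_j^-)\le\kappa$, so $a+|q|\le e^\kappa\Gamma_j\le2\Gamma_j$ for all $q\in[d_j^-,d_j^+]$. Since $\psi'(q)=1/(a+|q|)$, we get
$$
d_j^+-d_j^-\le2\kappa\Gamma_j .
$$
For a probe without alarm, $4\eta/s_j^\pm=4\eta/(\rho\ell)=\kappa a\le\kappa\Gamma_j$. For a probe with an alarm, $R/s_j^\pm\le|d_j^\pm|\le2\Gamma_j$, so $4\eta/s_j^\pm\le8\eta\Gamma_j/R\le\kappa\Gamma_j$. By (A.3),
$$
\omega_j\le2\kappa\Gamma_j\le2\kappa(a+|m_j|+\omega_j).
$$
Hence $\omega_j\le4\kappa(a+|m_j|)$, and $2K\|\omega\|_2\le\frac18(R/\ell+\|m\|_2)$. As $\|[v-z]\|_2\le1/8$, every point $y$ that is kept satisfies
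$$
m\cdot[y-z]\le\frac{\|m\|_2}4-\frac R{8\ell}.
$$
If $m=0$, no point is kept. Otherwise (F2) gives the claim. ∎

**Lemma 10.** *Outside an event of probability $\delta$, if all moves satisfy (M), then the algorithm never gives up, $\underline L\le L_\star$, and throughout each phase $k$,*
$$
k\le9\log_2\tau,\qquad\Psi(x):=F(x)-\underline L|x|\le4\Lambda B\lesssim K^5\Lambda^7\eta .
$$

*Proof.* Since $(8/9)^6<1/2$, a phase ends once the event of Lemma 9 has occurred in $6K\Lambda=N/4$ of its attempts. By the Azuma–Hoeffding inequality, the probability of giving up in phase $k$ while (M) holds is at most $2^{-k}\delta$, because $e^{-N/8}\le2^{-\Lambda}\le2^{-k}\delta$. These bounds sum to $\delta$.

Suppose that $L_\star\le\underline L+B/\tau$, and let $p_\star$ be a minimizer. By convexity, $L\le w$ on $(1-1/\tau)p_\star+\mathcal X/\tau$. This set has volume $\tau^{-(K-1)}\mathrm{vol}(\mathcal X)$, and it stays in $P$ by Lemma 9. So case (b) cannot occur. The updates therefore preserve $\underline L\le L_\star$, and $\Psi\ge0$.

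By (M) and convexity, $\Phi$ rises by at most $2R$ at any point of a move. Each attempt has at most $\Lambda+1$ moves that are not probes. During a phase, $\Phi$ thus exceeds its initial value by at most
$$
2R\big(N(\Lambda+1)+1\big)\le4N\Lambda R=B/3 .
$$
Let $\Psi_k$ be the value of $\Psi$ at the start of phase $k$. Since $\Psi(x)=\Phi(x)+(B+1)|x|/\tau$, during the phase
$$
\Psi(x)\le\Psi_k+\frac B3+(B+1)\Big(\frac{|x|}\tau-1\Big)\le\Psi_k+4B. \tag{A.4}
$$
In case (b), the update then subtracts $B|x|/\tau$. This gives $\Psi_{k+1}\le\Psi_k-2B/3+3\le\Psi_k-B/2$.

The value $B_k$ of $B$ in phase $k$ is nondecreasing in $k$, and $\Psi_1\le K\le B_1$. If the first $k-1$ phases ended $i$ times in case (a) and $i'$ times in case (b), it follows that
$$
0\le\Psi_k/B_k\le1+4i-i'/2 .
$$
Case (a) at least doubles the mass, so $i\le\log_2\tau-1$. Hence $k=1+i+i'\le3+9i\le9\log_2\tau$. By (A.4), $\Psi\le(5+4i)B\le4\Lambda B$. ∎

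**Proof of Theorem 1.** On the event (1.1), we check (M) by induction on the moves. By Lemma 8, $c\le2$ and $t\le\sigma\le8\tau$ throughout the next move. By Lemma 7, the estimate of $\Phi$ then has error at most $t\alpha_t+3K\le\eta$. So $|\hat D-D|\le2\eta$, and an alarm implies $D\ge R$.

The estimate is right-continuous along the segment, so the stopping point is well defined and $s>0$. Before that point, the true rise is below $R+4\eta$. By continuity of $\Phi$, we get $D\le R+4\eta\le2R$. This proves (M).

With probability at least $1-2\delta$, the conclusions of Lemma 10 thus hold. Since $\tau\ge2^{k/9}$, every round is played in some phase. Lemma 7 then gives
$$
t\big(L(p_t)-L_\star\big)\le c\big(F(x)-L_\star|x|\big)+4K\le2\Psi(x)+4K\lesssim K^5\Lambda^7\eta .
$$
The theorem is trivial for $t<K$. For $t\ge K$, we have $\tau\le\sigma\le2t$, so $\Lambda\lesssim\log(t/\delta)$. Finally $\eta\le3K+A_{16t}\le3K+16A_t$, because $(\alpha_t)$ is nonincreasing. ∎

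**Proof of Theorem 4.** We may assume that $T\ge K^{12}$. We start phase $k$ only if $\tau\le T/8$ and $k\le9\log_2T$. Otherwise we keep $x$ fixed and raise $c$ until round $T$. With $\bar\Lambda=\log(T/\delta)$, we have $\Lambda\lesssim\bar\Lambda$, and the number of moves is $\lesssim K^2\bar\Lambda^3$. For a small universal constant $c_0$, set
$$
\lambda=\frac{c_0}{K^2\bar\Lambda^4},\qquad W=\sqrt{2T\log(2T^2/\delta)}+2K\log(eT),\qquad\eta=\max\Big\{\frac{4W}{\sqrt\lambda},\frac W{K^4\lambda^2}\Big\}.
$$
Then $\eta=\tilde O(K\sqrt T)$ and $R>120W/\lambda^2$.

With probability at least $1-\delta$, every interval $I$ of rounds up to $T$ satisfies $|\sum_I\xi_t|\le\sqrt{2|I|\log(2T^2/\delta)}$. We work on this event. Let $\zeta_t=Y_t-L(x/|x|)$, where $x$ is the position at round $t$. By Lemma 7,
$$
\Big|\sum_{t\in I}\zeta_t\Big|\le W\qquad\text{for every such }I. \tag{A.5}
$$

**Implementation of a move.** If $\tau\le R$, the first move of the phase has $D\le\tau\le R$. We make it in full without alarm. This ends the phase, and no estimate is needed. From now on $\tau>R$, so $\lambda\tau\ge1$.

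A *pause* keeps $x$ fixed and raises the clock by $\lceil\lambda\tau\rceil$. It adds at most $2\lambda$ to $\log c$. The average of its observations, multiplied by $|x|$, estimates $F(x)$ with error at most
$$
4\sqrt{2\tau\log(2T^2/\delta)/\lambda}+2K\le\eta .
$$
We pause at the start and at the end of each move, which gives $\hat D$ with error at most $2\eta$.

Consider $\mathrm{Move}(b,r)$ from $x_0$, with initial estimate $\hat F_0$ of $F(x_0)$. Write $f(s)=\Phi(x_0+sb)-\Phi(x_0)$ and $\mu(s)=\mu(x_0+sb,b)$. The function $f$ is convex with $f(0)=0$, so it is increasing wherever it is positive. Its slope is at most 3, so $f\le3\tau$.

Whenever $s$ increases, we slow down by raising $\log c$ at the additional rate $\lambda\mu(s)$. At each round we compute
$$
Z_t=Y_t-\frac{\hat F_0+w(|x|-|x_0|)+3R/2}{|x|}=\zeta_t+\frac{f(s)-H}{|x|},
$$
where $H=3R/2+\hat F_0-F(x_0)\in[11R/8,13R/8]$.

To *test* a position, we travel to it and pause there. The outward travel, if any, and the pause form a *guarded stretch*. The stretch is interrupted as soon as $\sum_IZ_t>W$ for some interval $I$ of its rounds. The move proceeds as follows.

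1. Test $r$. If the test is not interrupted, stop without alarm.
2. Otherwise let $s^+$ be the position of the interruption. Define $s^-$ by $\int_{s^-}^{s^+}\mu=\lambda$, or set $s^-=0$ if $\int_0^{s^+}\mu<\lambda$.
3. While $s^+-s^->1$, test the midpoint. If the test is interrupted, its final position becomes $s^+$. Otherwise the midpoint becomes $s^-$.
4. Go to $s^+$ and raise an alarm.

**The scale stays bounded.** For $b\in\mathcal X$, applying (A.1) to $P=\mathcal X$ gives $b\preceq(K+1)z_0\preceq2x_0$. Hence $\mu(s)\le1/(s+1/2)$ and $\int_0^r\mu\lesssim\bar\Lambda$. For $b=\pm b_j$, Lemma 8 gives $\int_0^r\mu\le3\rho$.

A move has $O(\bar\Lambda)$ pauses and bisection trips, and each adds at most $2\lambda$ to $\log c$. So each move adds $O(\lambda\bar\Lambda)$ beyond the bound of Lemma 8. For $c_0$ small enough, the total addition is at most $1/2$. Thus $c\le2$ and $\sigma\le8\tau\le T$ during the phases.

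**Verification of (M).** If a stretch is interrupted, (A.5) shows that $f>H$ at one of its rounds. Since $s$ is nondecreasing on the stretch, $f>H\ge R$ at the interruption.

We claim that on every guarded stretch,
$$
\int f\,\mathbf 1\{f\ge7R/4\}\,d\sigma\le120\,\tau W. \tag{A.6}
$$
The rounds with $f\ge7R/4$ form a final interval of the stretch. On it, $f$ is nondecreasing and $(f-H)/|x|\ge f/(56\tau)$. Let $I$ be this interval without its last round. It caused no interruption, so (A.5) gives $\sum_If\le112\tau W$. Rounds occur at the integer values of $\sigma$, so the integral exceeds this sum by at most $2\max f\le6\tau$. This proves (A.6).

Since $R>120W/\lambda^2$, a stretch cannot spend a clock time $\lambda^2\tau$ in $\{f\ge7R/4\}$. A completed pause lasts at least $\lambda\tau$, and the first crossing of $[s^-,s^+]$ lasts at least $\lambda^2\tau$ when $s^->0$. Hence $f<7R/4$ at every position that passes its test, and at the initial $s^-$. At the end of the bisection,
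$$
R\le f(s^+)\le f(s^-)+3\le2R .
$$
So (M) holds, by induction on the moves. The conclusions of Lemma 10 follow, with total probability at least $1-2\delta$.

**Final error.** By Lemma 10, the phases stop because $|x|>T/8$. At this point $L(x/|x|)-L_\star\le8\Psi(x)/T=\tilde O(K^6/\sqrt T)$. Round $T$ is played at this position, so Lemma 7 gives the first bound. The rounds played after the phases contribute $\tilde O(K^6\sqrt T)$ to the regret.

**Regret during the phases.** The computation in (A.4) gives $\Psi(x_0+sb)\le4\Lambda B+f(s)$ on the whole segment of a move. By Lemma 7,
$$
L(p_t)-L_\star\le\frac{2K}t+\frac{4\Lambda B+2R}{|x|}+\frac{f\,\mathbf 1\{f>2R\}}\tau .
$$
Since $|x|\ge t/2$, the first two terms sum to $\tilde O(K^6\sqrt T)$.

The last term is nonzero only on guarded stretches and on inward trips, and a move has $O(\bar\Lambda)$ of these. On each, the sum of $f\mathbf 1\{f>2R\}$ over rounds exceeds its integral in $\sigma$ by at most $3\tau$, by monotonicity. On a guarded stretch, (A.6) bounds the integral.

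An inward trip uses a clock time at most $8\tau\mu(s)$ per unit of $s$. It covers only positions crossed by the first guarded stretch, which used at least $\lambda\tau\mu(s)$ per unit of $s$. Its integral is thus at most $8/\lambda$ times the bound in (A.6). Summed over all moves, the last term is $\lesssim K^2\bar\Lambda^4W/\lambda=\tilde O(K^4\sqrt T)$. ∎

**Proof of Theorem 5.** Fix $s\le T$ and $\varepsilon\in[0,1]$, and let $L_i(p)=\varepsilon(1-p_i)$, whose minimum is zero. Under $L_i$, the feedback is $\varepsilon$ whenever $\varepsilon p_{t,i}\le\alpha_t$, and is exact otherwise.

Consider a reference run, with the same internal randomness, in which the feedback is always $\varepsilon$. Call $i$ *hidden* if $\varepsilon p_{t,i}\le\alpha_t$ for all $t\le s$ in this run. If $i$ is hidden, the run under $L_i$ agrees with the reference run for $s$ rounds, so
$$
T\,L_i(p_T)\ge\varepsilon(s-n_{s,i}).
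$$
We average over $i$, with three choices of parameters.

* Take $\varepsilon=\alpha_s$. Every $i$ is hidden, and the average is at least $s\alpha_s/2$. The best $s$ gives $A_T/2$.
* Take $\varepsilon=1$ and $s=\min\{T,\lfloor K/2\rfloor\}$. At least half of the arms are unplayed, hence hidden. The average is at least $s/2$.
* Take $s=T$ and $\varepsilon=\min\{1,K\alpha_T/(4\log(eT))\}$. Since $\sum_i\max_{t\le T}p_{t,i}\le\sum_{t\le T}1/t\le\log(eT)$, at least $3K/4$ arms are hidden. The average is at least $\varepsilon T(3K/4-1)/K\ge\varepsilon T/4$.

Taking expectations, and then the best of the three choices, proves the theorem. ∎

**Proof of Theorem 6.** Use the same losses $L_i$, with laws $\mathbb P_i$, and let $\mathbb P_0$ correspond to the constant loss $\varepsilon$. Let $V_i=\sum_{t\le T}p_{t,i}^2$. By the triangle inequality in $\mathbb R^T$,
$$
\sum_i\sqrt{V_i}\le\sum_{s\le T}\Big(\sum_{t\ge s}t^{-2}\Big)^{1/2}\le\sum_{s\le T}\sqrt{2/s}\le\sqrt{8T}.
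$$
Let $V=128T/K^2$ and $E_i=\{V_i\le V,\ p_{T,i}\le1/2\}$. At least $3K/4-1\ge K/4$ of these events occur, so $\mathbb P_0(E_i)\ge1/4$ for some $i$.

Let $M=\sum_tp_{t,i}(Y_t-\varepsilon)$. Then $d\mathbb P_0/d\mathbb P_i=e^{\varepsilon M+\varepsilon^2V_i/2}$, while $\mathbb E_0\,e^{\varepsilon M-\varepsilon^2V_i/2}=1$. By the Cauchy–Schwarz inequality,
$$
\mathbb P_0(E_i)^2\le\mathbb P_i(E_i)\;\mathbb E_0\Big[\mathbf 1_{E_i}\frac{d\mathbb P_0}{d\mathbb P_i}\Big]\le\mathbb P_i(E_i)\,e^{\varepsilon^2V}.
$$
With $\varepsilon=\min\{1,V^{-1/2}\}$, this gives $\mathbb P_i(E_i)\ge1/(16e)$. On $E_i$, the error is at least $\varepsilon/2$. ∎
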